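# Sharp convergence rates of the relaxed gradient projection method for variational inequalities with LASSO-type constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that half of a subgradient projection leaves unchanged the metric projection onto a ball of the $\ell_1$, group or nuclear norm. The same holds for spectral norm balls and the semidefinite cone when rank-one subgradients are used. This identity gives new rates for the relaxed gradient projection method on these sets. For a strongly monotone Lipschitz mapping, slowly decreasing step sizes $\beta_k$ and inertial terms of size $O(\beta_k^2)$, the error is $O(\beta_k)$. Suitable steps thus give $O(1/k)$, where the standard analysis gives $O(k^{-1/2})$. For a smooth convex objective, $N$ suitable constant steps, followed by averaging and one exact projected gradient step, give the objective error $O(N^{-2/3})$. No sparsity or strict complementarity is assumed, and the norm enters the constants only through its Lipschitz constant. Both orders are attained. In contrast, we construct a norm on $\mathbb R^3$ for which the method with power steps and extreme subgradients has no error bound $O(\beta_k^{1/2+\varepsilon})$, for almost all data in an open set.

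**Mathematics Subject Classification (2010):** 47J20, 65K15, 90C25, 90C52.

**Keywords:** Variational inequality, relaxed gradient projection method, subgradient projection, convergence rate, LASSO problem, nuclear norm.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$ and let $A:\mathcal H\to\mathcal H$. We consider the variational inequality problem (VIP) of finding $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

When $C=\{x:c(x)\le0\}$ for a convex function $c$, Fukushima [6] proposed to replace $C$ in the gradient projection method by the half-space obtained by linearizing $c$. Vinh and Thuong [13] added an inertial term and proved strong convergence for strongly monotone Lipschitz $A$ and nondifferentiable $c$. Their motivating example is the LASSO constraint $\|x\|_1\le t$. They give no rate of convergence.

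For related methods that project onto simple supersets of $C$, the standard rates are those of the subgradient method; see, e.g., [9, 14, 18]. They are $O(k^{-1/2})$ for the distance to the solution in the strongly monotone case, and $O(k^{-1/2})$ for the objective in the convex case. These are also the orders of the classical lower bounds for general nonsmooth problems [10].

Faster rates are known under further assumptions. Wu, Luo and Ouyang [17] require smooth constraints. The bundle methods of Zhang and Sra [19] and Lin and Zhang [7] converge linearly on piecewise smooth problems, with worst-case bounds that grow with the number of pieces, which is $2^n$ for the $\ell_1$-norm. The method of Davis and Jiang [5] is nearly linearly convergent near a suitably nondegenerate solution. Closest to our results, the Frank–Wolfe method with predetermined steps, which is dual to a subgradient method, eventually doubles its order on polytopes under strict complementarity [1, 16]. None of these results answers the following question.

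*Must the relaxed gradient projection method pay the usual price for nondifferentiability on the LASSO constraint?*

We show that it need not. For the constraints listed in Section 2, which include the $\ell_1$, group, nuclear and spectral norm balls, we prove the following.

- Half of a subgradient projection does not change the metric projection (Theorem 3.3). Consequently, repeated half-steps converge linearly to the *nearest* feasible point (Corollary 3.4).
- For strongly monotone Lipschitz $A$, slowly decreasing steps $\beta_k$ and inertial terms of size $O(\beta_k^2)$, the algorithm of [13] has error $O(\beta_k)$ (Theorem 3.7).
- For smooth convex minimization, suitable constant steps give the objective error $O(N^{-2/3})$ after averaging and one exact final step (Theorem 3.9). The same holds for the ordinary subgradient method with an $\ell_1$, group or nuclear norm penalty (Theorem 3.10).

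These bounds are nonasymptotic and need no nondegeneracy. They involve the norm, and hence the dimension, only through its Lipschitz constant. They concern the relaxed method only: exact projections, when affordable, still give faster rates.

Several earlier ideas should be mentioned. The continuous-time counterpart of our identity is the coincidence of subgradient flows and proximal paths studied by Burger et al. [3]. The boundedness of the oscillations produced by finitely many normals goes back to the perceptron cycling theorem [2]. Our Lyapunov function is that of dual averaging [11], taken over a slightly smaller ball. A single final projection is used in [8], and the passage to the last iterate follows [12].

Section 2 fixes the class of constraints. Section 3 contains the algorithm and its analysis. Section 4 applies the results to image deblurring, shows that the orders are attained, and shows that the bound $O(\beta_k)$ fails for general norms.

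## 2. Preliminaries

We denote by $P_D$ the metric projection onto a closed convex set $D$ and put $r_+=\max\{r,0\}$. The mapping $P_D$ is nonexpansive, and

$$\|P_Dx-y\|^2\le\|x-y\|^2-\|x-P_Dx\|^2\quad\forall y\in D.\tag{2.1}$$

A *gauge* is a sublinear function $g$ on $\mathcal H$ with $0\le g(x)\le G\|x\|$ for some $G>0$. Every $\xi\in\partial g(x)$ satisfies

$$\langle\xi,x\rangle=g(x),\qquad\langle\xi,y\rangle\le g(y)\quad\forall y\in\mathcal H,\qquad\|\xi\|\le G.\tag{2.2}$$

For $s>0$ and $\theta\ge0$ let

$$C(s)=\{x:g(x)\le s\},\qquad S_\theta x=\operatorname*{argmin}_y\Big\{\tfrac12\|y-x\|^2+\theta g(y)\Big\}.$$

Then $\|x-S_\theta x\|\le\theta G$. If $g(S_\theta x)=s$, then $S_\theta x=P_{C(s)}x$. If $g(x)>s$, such a $\theta$ exists by the Lagrange multiplier rule, since $0$ is a Slater point.

We say that $g$ is of *LASSO type* in the following cases.

**(G1)** $\mathcal H=\bigoplus_i\mathcal H_i$ is a finite or countable orthogonal sum and $g(x)=\sum_ia_i\|x_i\|$, where $a_i>0$ and $G^2=\sum_ia_i^2<\infty$. This covers weighted $\ell_1$-norms in any orthonormal basis and group norms.

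**(G2)** $\mathcal H=\mathbb R^{m\times n}$ with the Frobenius norm, $g$ is the nuclear norm, and $G^2=\min\{m,n\}$.

**(G3)** $g$ is the maximum norm on $\mathbb R^n$, the spectral norm on $\mathbb R^{m\times n}$, or $(\lambda_{\max})_+$ on symmetric matrices. Here $G=1$. In the last case, the substitution $Y=sI-X$ turns $C(s)$ into the semidefinite cone.

In cases (G1) and (G2), every subgradient is called *admissible*. In case (G3), an admissible subgradient at a point with $g(x)>0$ is, respectively, a signed coordinate vector, a matrix $uv^T$ formed from a leading singular pair, or a matrix $uu^T$ formed from a leading unit eigenvector. No restriction is made where $g(x)=0$.

In case (G1), a *frame* is a family $\{e_i\}$ of unit vectors $e_i\in\mathcal H_i$ from distinct blocks. In case (G2), it is a family $e_i=u_iv_i^T$ with orthonormal $\{u_i\}$ and $\{v_i\}$, and we put $a_i=1$. The next lemma is elementary for (G1). For (G2), see Cai, Candès and Shen [4, Theorem 2.1] and Watson [15].

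**Lemma 2.1.** *In cases (G1) and (G2) the following hold.*

(1) *If $x=\sum_ir_ie_i$ in a frame, then $g(x)=\sum_ia_i|r_i|$ and $S_\theta x=\sum_i\operatorname{sgn}(r_i)(|r_i|-\theta a_i)_+e_i$.*

(2) *If $\xi\in\partial g(x)$, there is a frame in which $x=\sum_ir_ie_i$ and $\xi=\sum_i\zeta_ia_ie_i$, where $r_i\ge0$, $0\le\zeta_i\le1$, and $\zeta_i=1$ whenever $r_i>0$.*

Finally, if $f$ is convex and $\nabla f$ is $L$-Lipschitz continuous, then

$$f(z)-f(q)\le\langle\nabla f(w),z-q\rangle+\tfrac L2\|z-w\|^2\quad\forall q,w,z\in\mathcal H.\tag{2.3}$$

The point $Tx:=P_C(x-\nabla f(x)/L)$ minimizes over $C$ the quadratic upper model of $f$ at $x$. Hence

$$f(Tx)\le f(z)+\tfrac L2\|z-x\|^2\quad\forall z\in C.\tag{2.4}$$

## 3. Rates of the relaxed gradient projection algorithm

In this section $C=C(t)$, where $g$ is a gauge and $t>0$. Unless stated otherwise, we assume:

(C1) $g$ is of LASSO type;

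(C2) all subgradients used are admissible.

### 3.1. The algorithm

We recall the method of [13] for $c=g-t$. We omit its stopping test and keep from its inertial rule only the property that we need.

**Algorithm 3.1 (Relaxed gradient projection algorithm)**

**Step 0.** Choose $x^0,x^1\in\mathcal H$ and sequences $\beta_k>0$, $\epsilon_k\ge0$. Set $k:=1$.

**Step 1.** Choose $\alpha_k\ge0$ with $\alpha_k\|x^k-x^{k-1}\|\le\epsilon_k$. Put $w^k=x^k+\alpha_k(x^k-x^{k-1})$, take $\xi^k\in\partial g(w^k)$, and compute

$$C_k=\{x:\langle\xi^k,x\rangle\le t\},\qquad x^{k+1}=P_{C_k}(w^k-\beta_kAw^k).$$

**Step 2.** Increase $k$ by one and go to Step 1.

By (2.2), $C_k$ is the half-space used in [13], and $C\subseteq C_k$. Explicitly,

$$x^{k+1}=w^k-\beta_kAw^k-\mu_k\xi^k,\qquad\mu_k\|\xi^k\|^2=\big(g(w^k)-t-\beta_k\langle\xi^k,Aw^k\rangle\big)_+,\tag{3.1}$$

with $\mu_k=0$ if $\xi^k=0$.

### 3.2. Convergence analysis

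We begin with the identity on which all our rates rest.

**Lemma 3.2.** *In cases (G1) and (G2), let $\xi\in\partial g(x)$, $0\le2\mu\le\theta$ and $y=S_\theta x$. Then*

$$S_{\theta-\mu}(x-\mu\xi)=y,\qquad\langle\xi,y\rangle=g(y),\qquad g(x)-g(y)\le\theta\|\xi\|^2.$$

*Proof.* Use the frame of Lemma 2.1 (2). The coefficients of $x-\mu\xi$ satisfy

$$r_i-\mu\zeta_ia_i\ge-\mu a_i\ge-(\theta-\mu)a_i.$$

Hence those of $S_{\theta-\mu}(x-\mu\xi)$ are $(r_i-\mu\zeta_ia_i-(\theta-\mu)a_i)_+$. This number equals $(r_i-\theta a_i)_+$: if $r_i>0$ then $\zeta_i=1$, and if $r_i=0$ then both numbers vanish. This proves the first identity. Moreover,

$$\langle\xi,y\rangle=\sum_ia_i(r_i-\theta a_i)_+=g(y),\qquad g(x)-g(y)=\sum_ia_i\min\{r_i,\theta a_i\}\le\theta\sum_{r_i>0}a_i^2\le\theta\|\xi\|^2.\qquad\square$$

**Theorem 3.3.** *Assume (C1). Let $g(x)>s>0$ and let $\xi\in\partial g(x)$ be admissible. Then $\langle\xi,P_{C(s)}x\rangle=s$, and*

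$$P_{C(s)}(x-\mu\xi)=P_{C(s)}x\qquad\text{whenever}\quad0\le\mu\le\frac{g(x)-s}{2\|\xi\|^2}.$$

*Proof.* In cases (G1) and (G2), write $y=P_{C(s)}x=S_\theta x$ with $g(y)=s$. The last assertion of Lemma 3.2, which does not involve $\mu$, gives $2\mu\|\xi\|^2\le g(x)-s\le\theta\|\xi\|^2$. Thus $2\mu\le\theta$, and the other two assertions give $S_{\theta-\mu}(x-\mu\xi)=y$ and $\langle\xi,y\rangle=s$. Since $g(y)=s$, the point $y$ is the projection of $x-\mu\xi$.

In case (G3), $P_{C(s)}$ truncates at $s$ the absolute values of the coordinates, the singular values or the eigenvalues. We have $\|\xi\|=1$. Subtracting $\mu\xi$ lowers one of these values from $g(x)$ to $g(x)-\mu\ge s$ and changes nothing else. Both assertions follow. □

The factor $1/2$ cannot be increased uniformly in the dimension. For the $\ell_1$-norm on $\mathbb R^{n+1}$, take $x=(2,\dots,2,0)$, $\xi=(1,\dots,1)$ and $s=n$. Then $(g(x)-s)/\|\xi\|^2=n/(n+1)$, and the projection is preserved only for $\mu\le1/2$.

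**Corollary 3.4.** *Assume (C1)–(C2), let $u^0\notin C$, and put*

$$u^{k+1}=u^k-\frac{g(u^k)-t}{2\|\xi^k\|^2}\,\xi^k,\qquad\xi^k\in\partial g(u^k).$$

*Then*

$$\|u^k-P_Cu^0\|^2\le\Big(1-\frac{3t^2}{4G^2\|u^0\|^2}\Big)^k\|u^0-P_Cu^0\|^2.$$

*Proof.* By (2.2), $g(u^{k+1})-t\ge\frac12(g(u^k)-t)>0$ and $\|u^{k+1}\|\le\|u^k\|$. By Theorem 3.3, all $u^k$ have the same projection $y$, and $\langle\xi^k,y\rangle=t$. Therefore

$$\|u^{k+1}-y\|^2=\|u^k-y\|^2-\frac{3(g(u^k)-t)^2}{4\|\xi^k\|^2}.$$

Since $tu^k/g(u^k)\in C$, we have $\|u^k-y\|\le\|u^0\|(g(u^k)-t)/t$. The claim follows. □

We now turn to Algorithm 3.1. In the next two lemmas, $A$ is an arbitrary mapping. We suppose that $\nu\ge0$, $B\ge t/G$ and $M>0$ satisfy $M\ge\nu B$ and

$$0\le\frac1{\beta_{k+1}}-\frac1{\beta_k}\le\nu,\qquad\|w^k\|\le B,\qquad\|Aw^k\|+\frac{\epsilon_{k+1}}{\beta_k}\le M\tag{3.2}$$

for $1\le k\le N$, where $N\le\infty$. We put

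$$\rho=\frac{GB}t\ge1,\qquad\Gamma=\max\Big\{4\rho^2M,\frac{\operatorname{dist}(w^1,C)}{\beta_1}\Big\},\qquad K=16\rho\Gamma.\tag{3.3}$$

**Lemma 3.5.** *For any gauge $g$ and any choice of subgradients, (3.2) implies $\operatorname{dist}(w^k,C)\le\Gamma\beta_k$ for $k\le N$.*

*Proof.* Put $d_k=\operatorname{dist}(w^k,C)$. Scaling $w^k$ into $C$ gives

$$d_k\le\frac Bt(g(w^k)-t)_+\le\rho\|w^k-P_{C_k}w^k\|.$$

By (2.1), $\operatorname{dist}^2(P_{C_k}w^k,C)\le(1-\rho^{-2})d_k^2$. Also, $\|w^{k+1}-P_{C_k}w^k\|\le\epsilon_{k+1}+\beta_k\|Aw^k\|\le M\beta_k$. Hence

$$d_{k+1}\le\Big(1-\frac1{2\rho^2}\Big)d_k+M\beta_k.$$

The claim holds for $k=1$. Suppose that it holds for some $k<N$. Then $d_{k+1}\le(1-\frac1{4\rho^2})\Gamma\beta_k$. If $\nu\beta_{k+1}\le\frac1{4\rho^2}$, this is at most $\Gamma\beta_{k+1}$, because $\beta_{k+1}/\beta_k\ge1-\nu\beta_{k+1}$. Otherwise $d_{k+1}\le B\le4\rho^2\nu B\beta_{k+1}\le\Gamma\beta_{k+1}$. □

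For an $\eta$-strongly monotone $A$, Lemma 3.5 yields the usual recursion

$$\|x^{k+1}-x^*\|^2\le(1-2\eta\beta_k)\|w^k-x^*\|^2+O(\beta_k^2),$$

which only leads to an error $O(\sqrt{\beta_k})$. We remove the term $O(\beta_k^2)$ by following the projections of the iterates onto a smaller ball $\sigma C$. These projections are never computed.

For $q\in C$ and $\sigma\in[\frac12,1]$, define

$$U_\sigma(x;q)=\max_{y\in C}\Big\{\langle x-\sigma q,y-q\rangle-\frac\sigma2\|y-q\|^2\Big\}.\tag{3.4}$$

The maximizer is $P_C(x/\sigma)=\sigma^{-1}P_{\sigma C}x$. The function in braces is $\sigma$-strongly concave and vanishes at $q$, so

$$\tfrac14\|P_C(x/\sigma)-q\|^2\le U_\sigma(x;q)\le\|x-\sigma q\|^2.\tag{3.5}$$

We use the nondecreasing sequence

$$\sigma_k=1-\frac{3G\Gamma\beta_k}t=1-\frac{3\rho\Gamma\beta_k}B.$$

**Lemma 3.6.** *Assume (C1)–(C2) and (3.2). Let $k\le N$ and $\sigma_k\ge\frac12$. Put $y^k=P_C(w^k/\sigma_k)$ and $z^k=P_C(x^{k+1}/\sigma_k)$. Then*

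$$\|y^k-w^k\|\le K\beta_k,\qquad\|z^k-w^k\|\le K\beta_k,\tag{3.6}$$

*and, for every $q\in C$,*

$$U_{\sigma_k}(x^{k+1};q)\le U_{\sigma_k}(w^k;q)-\beta_k\langle Aw^k,z^k-q\rangle.\tag{3.7}$$

*If also $\|q\|\le B$, then, with $U_j=U_{\sigma_j}(w^j;q)$ and $h_k=\epsilon_{k+1}+3\rho\Gamma(\beta_k-\beta_{k+1})$,*

$$U_{k+1}\le U_{\sigma_k}(x^{k+1};q)+2h_k\sqrt{U_{k+1}}.\tag{3.8}$$

*Proof.* We drop the index $k$ and put $v=w-\mu\xi$. We claim that

$$P_C(v/\sigma)=y,\qquad U_\sigma(v;q)\le U_\sigma(w;q).\tag{3.9}$$

This is clear if $\mu=0$. Let $\mu>0$. Lemma 3.5 gives $g(w)-t\le G\Gamma\beta$, and we have $\|Aw\|\le\Gamma$. Thus (3.1) yields

$$0<2\mu\|\xi\|^2\le2(g(w)-t)+2G\Gamma\beta\le g(w)-t+3G\Gamma\beta=g(w)-\sigma t.$$

Theorem 3.3 with $s=\sigma t$ now gives $P_C(v/\sigma)=y$ and $\langle\xi,y\rangle=t\ge\langle\xi,q\rangle$. Consequently,

$$U_\sigma(v;q)=U_\sigma(w;q)-\mu\langle\xi,y-q\rangle\le U_\sigma(w;q),$$

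which proves (3.9).

Since $x^{k+1}=v-\beta Aw$, evaluating (3.4) at its maximizer $z$ gives

$$U_\sigma(x^{k+1};q)\le U_\sigma(v;q)-\beta\langle Aw,z-q\rangle.$$

Together with (3.9), this proves (3.7).

Next, $\|\sigma y-w\|\le\|\sigma P_Cw-w\|\le\Gamma\beta+(1-\sigma)B$, and so

$$\sigma\|y-w\|\le\Gamma\beta+2(1-\sigma)B=(1+6\rho)\Gamma\beta.$$

By (3.9) and nonexpansiveness, $\sigma\|z-y\|\le\beta\|Aw\|\le\Gamma\beta$. Since $\sigma\ge\frac12$ and $\rho\ge1$, we obtain (3.6).

Finally, evaluate $U_{k+1}$ at its maximizer $y^{k+1}$. As $\sigma_{k+1}\ge\sigma_k$,

$$U_{k+1}\le U_{\sigma_k}(x^{k+1};q)+\big(\epsilon_{k+1}+(\sigma_{k+1}-\sigma_k)B\big)\|y^{k+1}-q\|.$$

Now (3.5) gives (3.8). □

We can now prove the main rate theorem.

**Theorem 3.7.** *Assume (C1)–(C2). Let $A$ be $\eta$-strongly monotone and $L$-Lipschitz continuous, put $\kappa=L/\eta$, and let $x^*$ solve (1.1). Suppose that*

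$$\beta_k\to0,\qquad0\le\frac1{\beta_{k+1}}-\frac1{\beta_k}\le\nu:=\frac\eta{16},\qquad\epsilon_k\le E\beta_k^2.$$

*Then there are $B\ge\max\{\|x^*\|,t/G\}$ and $M\ge\nu B$ for which (3.2) holds for all $k$. For any such $B$ and $M$,*

$$\|x^{k+1}-x^*\|\le3D\beta_k\quad\forall k\ge1,\qquad D=4\kappa K+\frac{64E}\eta+\frac{\|w^1-x^*\|}{\beta_1}.$$

*Proof.* If $\beta_k\le\eta/L^2$, then $I-\beta_kA$ is Lipschitz continuous with constant $1-\eta\beta_k/2$. Since $0\in C_k$, we then have

$$\|w^{k+1}\|\le\Big(1-\frac{\eta\beta_k}2\Big)\|w^k\|+\beta_k(\|A0\|+E\beta_1).\tag{3.10}$$

Thus $\{w^k\}$ is bounded, so $B$ exists, and one may take $M=\|A0\|+LB+E\beta_1$.

Let $k_0$ be the first index with $\sigma_{k_0}\ge\frac12$, and take $q=x^*$ in Lemma 3.6. We prove by induction that

$$\sqrt{U_k}\le D\beta_k\quad\forall k\ge k_0.\tag{3.11}$$

If $k_0=1$, then (3.5) gives $\sqrt{U_1}\le\|w^1-x^*\|+3\rho\Gamma\beta_1\le D\beta_1$. If $k_0>1$, then $1/\beta_{k_0}\le6\rho\Gamma/B+\nu\le7\rho\Gamma/B$, and so $\sqrt{U_{k_0}}\le2B\le K\beta_{k_0}$.

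Suppose that (3.11) holds at $k$, and write $\beta=\beta_k$, $r=\|w^k-x^*\|$. From $\sigma_k\ge\frac12$ and $\Gamma\ge4\nu B$ we get $\eta\beta<1$. Since $z^k\in C$, (1.1) and (3.6) give

$$\langle Aw^k,z^k-x^*\rangle\ge\langle Aw^k-Ax^*,z^k-x^*\rangle\ge\eta r^2-LrK\beta\ge\frac\eta2(r^2-\kappa^2K^2\beta^2).$$

By (3.5), $U_k\le(r+3\rho\Gamma\beta)^2\le2r^2+K^2\beta^2$. Substituting both estimates into (3.7), we obtain

$$U':=U_{\sigma_k}(x^{k+1};x^*)\le\Big(1-\frac{\eta\beta}4\Big)U_k+\frac34\eta\kappa^2K^2\beta^3\le D^2\beta^2\Big(1-\frac{3\eta\beta}{16}\Big).$$

Since $\beta_k-\beta_{k+1}\le\nu\beta^2$, we have $h_k\le(E+3\rho\Gamma\nu)\beta^2\le D\eta\beta^2/64$. Solving the quadratic inequality (3.8) now yields

$$\sqrt{U_{k+1}}\le\sqrt{U'}+2h_k\le D\beta\Big(1-\frac{3\eta\beta}{32}+\frac{\eta\beta}{32}\Big)=D(\beta-\nu\beta^2)\le D\beta_{k+1}.$$

This proves (3.11).

For $k\ge k_0$, (3.5), (3.6) and (3.11) give $\|w^k-x^*\|\le(K+2D)\beta_k$. For $k<k_0$, we have $\|w^k-x^*\|\le2B<12\rho\Gamma\beta_k\le K\beta_k$. Finally, since $x^*\in C_k$,

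$$\|x^{k+1}-x^*\|\le\|w^k-x^*\|+M\beta_k\le3D\beta_k.\qquad\square$$

**Remark 3.8.** The steps $\beta_k=16/(\eta(k+16\kappa^2))$ give the rate $O(1/k)$. For these steps, (3.10) holds for all $k$. Since $\|x^*\|\le\|A0\|/\eta$, one may take

$$B=\max\{t/G,\ \|w^1\|,\ 2(\|A0\|+E\beta_1)/\eta\}.$$

For $\beta_k=bk^{-p}$ with $0<p<1$ and $\epsilon_k=O(\beta_k^2)$, the theorem applies after discarding finitely many iterations. It then gives $O(k^{-p})$ without knowledge of $\eta$ or $L$.

### 3.3. Convex minimization

We now drop strong monotonicity. Let $A=\nabla f$, where $f$ is convex and $\nabla f$ is $L$-Lipschitz continuous with $L>0$.

**Theorem 3.9.** *Assume (C1)–(C2), and let $x^*$ minimize $f$ on $C$.*

(1) *Let $x^1\in C$, $\epsilon_k=0$ and $R\ge\max\{\|x^1\|,\|x^*\|,t/G\}$. Define $K$ by (3.3) with $B=8R$ and $M=\|\nabla f(0)\|+LB$. Given $N\ge1$, use the constant step*

$$\beta=\min\Big\{\frac RK,\Big(\frac{R^2}{LK^2N}\Big)^{1/3}\Big\}.$$

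*Then $\bar x=\frac1N\sum_{k=1}^Nx^k$ satisfies*

$$f(T\bar x)-f(x^*)\le\frac{4KR}N+\frac{5(LK^2R^4)^{1/3}}{N^{2/3}}.$$

*The same bound multiplied by $2+\log N$ holds with $x^N$ in place of $\bar x$.*

(2) *Let $\beta_k=bk^{-p}$ with $0<p<1$, $\epsilon_k=O(\beta_k)$ and $\sum_k\epsilon_k<\infty$. Suppose that $\{w^k\}$ is bounded. Then the average $\bar w^N$ of $w^N,\dots,w^{2N}$ with weights proportional to $\beta_k$ satisfies*

$$f(T\bar w^N)-f(x^*)=O\big(N^{-\min\{2p,\,1-p\}}\big).$$

*Proof.* Whenever Lemma 3.6 applies, (2.3), (3.6) and (3.7) give

$$\beta_k\big(f(z^k)-f(q)\big)\le U_{\sigma_k}(w^k;q)-U_{\sigma_k}(x^{k+1};q)+\tfrac12LK^2\beta_k^3\quad\forall q\in C.\tag{3.12}$$

(1) Here $w^k=x^k$, $\nu=0$, and $\sigma_k=\sigma\ge\frac12$ because $K\beta\le R$. Put $e=\frac12LK^2\beta^2$. By (3.5), $U_\sigma(x^1;x^*)\le4R^2$.

We first check (3.2). Suppose that $\|x^j\|\le B$ for $j\le k$, where $k\le N$. Then (3.12) holds for these indices. Summing it with $q=x^*$ gives

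$$U_\sigma(x^{k+1};x^*)\le4R^2+N\beta e\le\tfrac92R^2.$$

Hence $\|z^k\|\le6R$ by (3.5), and

$$\|x^{k+1}\|\le\|x^k\|+M\beta\le\|z^k\|+2K\beta\le B.$$

By induction, (3.2) holds for all $k\le N$.

Let $m_j$ be the arithmetic mean of $f(z^j),\dots,f(z^N)$. Summing (3.12) gives $m_1-f(x^*)\le4R^2/(\beta N)+e$. The mean $\bar z$ of $z^1,\dots,z^N$ lies in $C$ and within $K\beta$ of $\bar x$. By (2.4) and convexity,

$$f(T\bar x)-f(x^*)\le\frac{4R^2}{\beta N}+LK^2\beta^2.$$

Substituting $\beta$ proves the first bound.

For the last iterate, note that $U_\sigma(x^{j+1};z^j)=0$. Summing (3.12) over $j<k\le N$ with $q=z^j$ gives $m_j-f(z^j)\le e$. Therefore, for $j<N$,

$$m_{j+1}-m_j=\frac{m_j-f(z^j)}{N-j}\le\frac e{N-j}.$$

Thus $f(z^N)=m_N\le m_1+e(1+\log N)$. By (2.4), $f(Tx^N)\le f(z^N)+e$, and the second bound follows.

(2) Condition (3.2) holds for all $k$ with some $\nu$, $B\ge\|x^*\|$ and $M$. For large $k$ we have $\sigma_k\ge\frac12$ and, with $q=x^*$, $U_k\le4B^2$. By (3.8) and (3.12),

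$$\beta_k\big(f(z^k)-f(x^*)\big)\le U_k-U_{k+1}+4Bh_k+\tfrac12LK^2\beta_k^3.$$

Here $\sum_kh_k<\infty$, while $\sum_{k=N}^{2N}\beta_k$ is of order $N^{1-p}$. Hence the weighted average of $z^N,\dots,z^{2N}$ has objective error $O(N^{p-1}+N^{-2p})$. It lies within $K\beta_N$ of $\bar w^N$, so (2.4) completes the proof. □

Replacing $\mu_k$ in (3.1) by $\lambda\beta_k$ gives the ordinary subgradient method for $F=f+\lambda g$. Its usual error bound contains a term of order $\beta$ that does not decrease with $N$. The next theorem replaces this term by one of order $\beta^2$.

**Theorem 3.10.** *In cases (G1) and (G2), let $\lambda>0$, let $x^*$ minimize $F=f+\lambda g$, and let $0<\beta\le1/(2L)$. Define*

$$x^{k+1}=x^k-\beta\big(\nabla f(x^k)+\lambda\xi^k\big),\qquad\xi^k\in\partial g(x^k).$$

*Put $\bar x=\frac1N\sum_{k=1}^Nx^{k+1}$ and $\hat x=S_{\lambda/L}(\bar x-\nabla f(\bar x)/L)$. Then*

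$$F(\hat x)-F(x^*)\le\frac{(\|x^1-x^*\|+2\beta\lambda G)^2}{2\beta N}+6L\beta^2\lambda^2G^2.$$

*In particular, $\beta=N^{-1/3}/(2L)$ gives the error $O(N^{-2/3})$.*

*Proof.* Put $\theta=\beta\lambda$ and

$$\Phi_\tau(x)=\max_y\Big\{\langle x-x^*,y-x^*\rangle-\tfrac12\|y-x^*\|^2-\tau\big(g(y)-g(x^*)\big)\Big\}.$$

The maximizer is $S_\tau x$, and $0\le\Phi_\tau(x)\le\frac12(\|x-x^*\|+\tau G)^2$.

Let $y^k=S_{2\theta}x^k$ and $v=x^k-\theta\xi^k$. By Lemma 3.2, $S_\theta v=y^k$ and $\langle\xi^k,y^k\rangle=g(y^k)$. Hence

$$\Phi_\theta(v)=\Phi_{2\theta}(x^k)+\theta\big(\langle\xi^k,x^*\rangle-g(x^*)\big)\le\Phi_{2\theta}(x^k).$$

We evaluate $\Phi_{2\theta}(x^{k+1})$ at its maximizer $y^{k+1}$, and use $x^{k+1}=v-\beta\nabla f(x^k)$, (2.3) and the strong concavity of the function defining $\Phi_\theta(v)$. This gives

$$\Phi_{2\theta}(x^{k+1})\le\Phi_\theta(v)-\tfrac12\|y^{k+1}-y^k\|^2-\beta\big(F(y^{k+1})-F(x^*)\big)+\tfrac{\beta L}2\|y^{k+1}-x^k\|^2.$$

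Since $\frac12\|y^{k+1}-x^k\|^2\le\|y^{k+1}-y^k\|^2+4\theta^2G^2$ and $\beta L\le\frac12$, we obtain

$$F(y^{k+1})-F(x^*)\le\frac{\Phi_{2\theta}(x^k)-\Phi_{2\theta}(x^{k+1})}\beta+4L\theta^2G^2.$$

Let $\bar y$ be the mean of $y^2,\dots,y^{N+1}$. As in (2.4),

$$F(\hat x)\le F(\bar y)+\tfrac L2\|\bar x-\bar y\|^2\le F(\bar y)+2L\theta^2G^2.$$

Averaging the previous inequality over $k$ finishes the proof. □

## 4. Applications and sharpness

**Example 4.1.** The deblurring model in [13] minimizes a strongly convex quadratic over an $\ell_1$-ball, with $\beta_k=k^{-0.3}$ and $\epsilon_k=k^{-1.1}$. These parameters are covered by our results. Theorem 3.7 gives $\|x^k-x^*\|=O(k^{-0.3})$, and Theorem 3.9 (2) gives the objective error $O(N^{-0.6})$. The second estimate uses strong convexity only to bound the iterates, which matters because the regularization parameter in [13] is $2\cdot10^{-5}$. The exponent $0.3$ is close to the value $1/3$ that optimizes this estimate.

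For an image with $n$ coefficients, $\rho=\sqrt nB/t$. Thus $\rho$ is independent of the resolution when $B$ is of order $\sqrt n$ and $t$ is of order $n$. It grows when the proportion of significant coefficients tends to zero.

**Example 4.2.** The order in Theorem 3.7 is attained. Take the unit $\ell_1$-ball in $\mathbb R^2$, $Ax=x-(3,1)$ and $\xi^k=\operatorname{sgn}(w^k)$. Then $x^*=(1,0)$. The vector $-Ax^*=(2,1)$ has distance at least $1/\sqrt2$ from every multiple of a vector in $\{-1,0,1\}^2$.

If $x^k\to x^*$, $\beta_k\to0$ and $\epsilon_k=o(\beta_k)$, then (3.1) gives

$$\|x^k-x^*\|+\|x^{k+1}-x^*\|\ge\|x^{k+1}-x^k\|\ge\tfrac12\beta_k$$

for large $k$. In particular, no such steps with $\sum_k\beta_k=\infty$ give an error $O(k^{-1-\varepsilon})$ with $\varepsilon>0$.

**Example 4.3.** No constant step $\beta\in(0,\frac12]$ improves the exponent $2/3$ for the output $T\bar x$ of Theorem 3.9 (1). Take the $\ell_1$-ball of radius $2$ in $\mathbb R^3$ and $L=1$.

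First let $f(x)=-x_1-x_2+\frac12(x_2-1)^2$, whose minimizer on $C$ is $(1,1,0)$. Start from the feasible point

$$x^1=\Big(1+\frac\beta6,\ 1-\frac\beta{3(1-\beta)},\ \frac\beta6\Big).$$

Formula (3.1) gives $\mu_1=2\beta/3$ and, for $k\ge2$, $x^k=(1+\frac\beta2,1,(-1)^{k+1}\frac\beta2)$ and $\mu_k=\beta$. Hence $\bar x_1=1+d$ with $d\in[\frac\beta6,\frac\beta2]$, and $T\bar x=(1+\frac d2,1-\frac d2,0)$. The objective error is $d^2/8\ge\beta^2/288$.

Next let $f(x)=-x_1/(1+\beta N)$ and $x^1=0$. No half-space is active during the first $N$ steps, and $(T\bar x)_1\le1$. The objective error is at least $1/(1+\beta N)$.

For every $\beta$, one of these two errors is at least $N^{-2/3}/288$.

Finally, we show that (C1) cannot be omitted from Theorem 3.7, even in dimension three and even if a null set of data is discarded.

**Proposition 4.4.** *There are a norm $g$ on $\mathbb R^3$ and a nonempty open set $\Omega\subset\mathbb R^3$ such that almost every $u\in\Omega$ has the following property. Run Algorithm 3.1 from any starting point with $t=1$, $Ax=x-u$, $\epsilon_k=0$, $\beta_k=bk^{-p}$, $b>0$, $0<p\le1$, and with $\xi^k$ an extreme point of $\partial g(x^k)$. Then $\|x^k-x^*\|$ is not $O(\beta_k^{1/2+\varepsilon})$ for any $\varepsilon>0$.*

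*Proof.* **Step 1. The norm.** For $j\ge1$, put $\delta_j=2^{-3^j}$ and $\gamma_j=(2^{-j}\delta_{j+1})^{1/2}$. Let $\psi$ be the continuous convex function on $[0,\delta_1]$ with $\psi(0)=0$ and slope $1+2^{-j}$ on $(\delta_{j+1},\delta_j)$. Let $\ell_j$ be the affine function that agrees with $\psi$ on this interval. Define

$$\varphi(s,r)=\sup_{j\ge1}\big\{s^2-\operatorname{dist}^2(s,\gamma_j\mathbb Z)+\ell_j(|r|)\big\}.$$

The function $s^2-\operatorname{dist}^2(s,\gamma_j\mathbb Z)$ is a maximum of tangents to $s^2$. Hence $\varphi$ is finite, convex and even, with $\varphi(s,r)\ge s^2+|r|$ and $\varphi(s,0)=s^2$. Let $g$ be the norm with unit ball

$$C=\{x:|x_3|+\varphi(x_1,x_2)\le1\}.$$

If $|r|\le\delta_j/2$ and $i<j$, then $\ell_j(|r|)-\ell_i(|r|)\ge2^{-j-1}\delta_j>\gamma_j^2/4$. If $|r|\ge2\delta_{j+1}$ and $i>j$, this difference is at least $\gamma_j^2/2$. Since $\operatorname{dist}^2(s,\gamma_j\mathbb Z)\le\gamma_j^2/4$, the $i$-th term of the supremum is inactive in both cases. Moreover, $\operatorname{dist}^2(\cdot,\gamma_i\mathbb Z)$ is $\gamma_i$-Lipschitz continuous.

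Suppose that $|r|\le\delta_j/2$ and that the fractional part of $s/\gamma_j$ lies in $[\frac1{16},\frac7{16}]$. It follows that every $(n_1,n_2)\in\partial\varphi(s,r)$ satisfies

$$n_1-2s\le\gamma_{j+1},\qquad\text{and}\qquad n_1-2s\le-\gamma_j/8\quad\text{if }|r|\ge2\delta_{j+1}.\tag{4.1}$$

We also have $\partial\varphi(s,0)=\{2s\}\times[-1,1]$, and $|n_2|\ge1$ for every subgradient at a point with $r\ne0$.

**Step 2. The data.** Let $\Omega$ consist of the points

$$u=x^*+\lambda n,\qquad x^*=(s,0,1-s^2),\quad n=(2s,v,1),\qquad|s|<1,\ |v|<1,\ \lambda>0.$$

Then $x^*=P_Cu$. The parametrization is injective and has Jacobian $\lambda(1+2\lambda+4s^2)>0$, so it is a diffeomorphism onto the open set $\Omega$.

For almost every $s$, the fractional part of $s/\gamma_j$ lies in $[\frac18,\frac38]$ for infinitely many $j$. Indeed, the set where this fails for all $j\ge J$ occupies at most $3/4$ of every interval, and so is null by the Lebesgue density theorem. Fix such an $s$. Below, $j\to\infty$ along these indices.

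**Step 3. The multipliers.** Suppose that $\|x^k-x^*\|=O(\beta_k^{1/2+\varepsilon})$. For large $k$, $\xi^k$ is a positive multiple of $n^k=(n_1^k,n_2^k,1)$, where $(n_1^k,n_2^k)$ is a subgradient of $\varphi$ at $(x_1^k,x_2^k)/g(x^k)$. Since $\xi^k$ is extreme, $|n_2^k|\ge1$ even when $x_2^k=0$. Thus $n_1^k\to2s$ and $|n_2^k|\to1$. After rescaling $\mu_k$, the iteration reads

$$x^{k+1}-x^k=\beta_k\big(\lambda n-(x^k-x^*)\big)-\mu_kn^k.\tag{4.2}$$

Lemma 3.5 gives $\mu_k=O(\beta_k)$. The third coordinate of (4.2) shows that $\mu_k>0$ infinitely often. If $\mu_k>0$, then $g(x^{k+1})\ge\langle\xi^k,x^{k+1}\rangle=1$, and (3.1) gives

$$\mu_{k+1}\|n^{k+1}\|^2\ge\beta_{k+1}\langle n^{k+1},u-x^{k+1}\rangle.$$

The inner product is at least $\lambda(1-|v|)-o(1)$. By induction, $\mu_k\ge c_1\beta_k$ for all large $k$, with some $c_1>0$.

**Step 4. The contradiction.** Let $I_j=\{k:j\delta_{j+1}\le\beta_k\le2j\delta_{j+1}\}$ and $\Sigma_j=\sum_{k\in I_j}\beta_k$. For large $j$, the numbers $\Sigma_j$ are bounded away from zero. On $I_j$, and at the index following it, both $x^k$ and $x^k/g(x^k)$ are within $o(\gamma_j)$ of $x^*$. Note also that $\gamma_j=o(\delta_j)$. Summing (4.2) over $I_j$ and using the third and first coordinates, we get

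$$\sum_{k\in I_j}\mu_k=(\lambda+o(1))\Sigma_j,\qquad\sum_{k\in I_j}\mu_k(n_1^k-2s)=o(\gamma_j\Sigma_j).\tag{4.3}$$

Call $k$ *outer* if $|x_2^k|>3\delta_{j+1}$. If $k\in I_j$ and neither $k$ nor $k+1$ is outer, the second coordinate of (4.2) gives $\mu_k\le(\lambda|v|+o(1))\beta_k$. We have $|v|<1$, $\mu_k=O(\beta_k)$ and $\beta_{k+1}\ge\beta_k/2$. Hence the first relation in (4.3) shows that the sum of $\beta_k$ over the outer indices in $I_j$ is at least $c_2\Sigma_j$, for some $c_2>0$.

Now (4.1), Step 3 and $\gamma_{j+1}=o(\gamma_j)$ yield

$$\sum_{k\in I_j}\mu_k(n_1^k-2s)\le-\tfrac18c_1c_2\gamma_j\Sigma_j+o(\gamma_j\Sigma_j).$$

This contradicts the second relation in (4.3). □
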